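\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\quiver}{\mathcal{Q}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\din}{d_{\rm in}}
\newcommand{\dout}{d_{\rm out}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pstep}{\varphi_{\rm step}}
\newcommand{\ptanh}{\varphi_{\tanh}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Gabriel theorem for gradient descent on quiver neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
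Quiver neural networks with radial activations can be compressed without changing their feedforward function, but the known compression does not commute with gradient descent. We determine the cost of a compression that does. For balanced initial weights, the number of neurons needed to reproduce $K$ steps of training exactly, on all data, is bounded, of order $K^2$, or exponential in $K$, according as the graph of hidden layers is Dynkin, Euclidean, or wild. For sequential networks we find the optimal width of every layer. The upper bounds hold for all radial activations, and the matching lower bounds hold for a smoothed Step-ReLU. For isotropic tanh and for generic analytic activations, we prove quadratic and exponential lower bounds on the number of parameters of any model that imitates training.
\end{abstract}

\maketitle
\parskip=6pt
\parindent=0pt

\section{Introduction}

Quiver representations give a natural language for neural networks. The layers are the vertices of a directed graph, the weights form a representation of this graph, and changes of basis in the hidden layers act as symmetries. The basic structural fact about quivers, going back to Gabriel \cite{Gab72}, is their division into Dynkin, Euclidean, and wild types. In this paper, we show that this division decides a concrete question about training.

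The question comes from the work of Ganev and Walters \cite{GW22}. They prove that a quiver neural network with radial activations, however wide, has the same feedforward function as a network whose widths are bounded in terms of the quiver and the input dimension. They also point out that the two networks separate once they are trained: gradient descent on the narrow one corresponds to a \emph{projected} gradient descent on the wide one. How many neurons does a network need if it must be chosen before the data are known, and must agree with a given wide network through $K$ steps of \emph{ordinary} gradient descent?

We answer this question for \emph{balanced} initial weights. This class contains the orthogonal and balanced initializations of deep learning theory, and it is defined by the moment map that underlies quiver moduli spaces. The order of growth depends only on the undirected graph formed by the hidden layers:
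\begin{center}
\begin{tabular}{l|l}
hidden graph & neurons needed for $K$ steps\\ \hline
Dynkin ($A_n$, $D_n$, $E_6$, $E_7$, $E_8$) & bounded independently of $K$\\
Euclidean ($\widetilde A_n$, $\widetilde D_n$, $\widetilde E_6$, $\widetilde E_7$, $\widetilde E_8$) & $\Theta(K^2)$\\
wild (all other connected graphs) & $2^{\Theta(K)}$
\end{tabular}
\end{center}
A sequential network is of type $A$. If it is balanced and has $L$ hidden layers, then its $i$-th hidden layer can be cut to $\din+\dout+i(L+1-i)$ neurons with no effect on any training run of any length. None of these widths can be lowered in general.

The upper bounds rest on a simple observation: backpropagation only visits vectors obtained from the biases, input weights, and output weights by applying hidden weights and their transposes. Most of the work goes into the lower bounds. We show that the predictions of a network during training reveal all inner products between these vectors, so that no other network can imitate it with fewer dimensions. We then construct balanced networks in which the vectors span a large space.

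Our contributions are the following.
\begin{enumerate}
\item A data-independent compression algorithm that commutes with gradient descent, for every radial activation (Theorem \ref{thm:compress}).
\item A converse, which classifies generic networks up to equivalence under training (Theorem \ref{thm:converse}).
\item The trichotomy above, and the optimal widths for sequential networks (Theorems \ref{thm:main} and \ref{thm:mlp}).
\item Lower bounds for further activations, valid against models of any architecture (Theorem \ref{thm:any}).
\end{enumerate}
The converse in (2) and the lower bounds in (3) are proved for a smoothed Step-ReLU. Some restriction is necessary, since the trichotomy is false for linear networks.

\paragraph{\bf Terminology.} A \emph{neuron} is one dimension of a hidden feature space. All compression in this paper is exact, in real arithmetic. Asymptotic notation refers to $K\to\infty$, with constants depending only on the quiver and on the input and output dimensions.

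\section{Related work}

\paragraph{\bf Quivers and radial networks.} We use the framework of \cite{GW22}, which extends \cite{GLW21} from sequential networks to quivers. Radial activations are also studied under the name of isotropic activations \cite{Bir26}. Quiver moduli spaces appear as parameter spaces for learning in \cite{AJ20, ABHR21, JL21, Lau26}. We know of no earlier result in which the type of a quiver controls the complexity of training.

\paragraph{\bf Compression of training.} The closest precedent for our bounded case is the work of Yaras et al.\ \cite{Yar23}. They show that gradient descent on a sequential linear network with orthogonal initialization acts within small invariant subspaces. Exact reductions of width are also known for overly wide layers of linear networks \cite{Disc26}, and for models that are quadratic in their parameters \cite{ZXPC26}. Wang et al.\ \cite{Wan25} compress a layer of exchangeable neurons while preserving its training dynamics asymptotically. Words in the initial weights and their transposes are used by Chizat et al.\ \cite{CCFF24} to describe infinitely wide linear networks, and our algorithm is a block Lanczos procedure on such words. Compared with these works, we obtain exact compression for deep nonlinear networks on general acyclic quivers, together with matching lower bounds.

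\paragraph{\bf Identifiability and observability.} Theorem \ref{thm:converse} is an analogue of the uniqueness of minimal realizations in control theory. Reading off iterated Lie derivatives from the response of a system is a standard device \cite{HK77}. Recovering a network from the poles of its feedforward function is an idea of Fefferman \cite{Fef94}, which we combine with a theorem of Ax \cite{Ax71}.

\paragraph{\bf Representation theory.} The growth of preprojective algebras is classical, and we use their Hilbert series \cite{MOV06, EE07}. The existence of balanced representations comes from \cite{Kac80, Sch92, Kin94}. Kruglyak and Roiter \cite{KR05} prove a version of Gabriel's theorem for a related class of Hilbert space representations. The deformation argument in Appendix \ref{app:growth} follows the idea of local quivers \cite{LP90}.

\section{Radial networks and their training}

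\subsection{The hidden graph}
Let $\quiver$ be a neural quiver in the sense of \cite{GW22}. This is a connected acyclic quiver with a distinguished source, the bias vertex, whose removal creates no new sources. The other sources are \emph{inputs}, the sinks are \emph{outputs}, and the remaining vertices are \emph{hidden}. We assume throughout that $\quiver$ has no double edges and that every non-source vertex receives an edge from the bias vertex. We number the hidden vertices $1,\dots,h$ in a topological order. The dimensions at the inputs and outputs are fixed and positive, with sums $\din$ and $\dout$. The hidden widths $d_i\ge0$ are allowed to vary.

The \emph{hidden graph} $\Gamma$ consists of the hidden vertices and the edges between them, with orientations forgotten. Let $A$ be its adjacency matrix. A connected graph is \emph{Dynkin}, \emph{Euclidean}, or \emph{wild} according as its largest adjacency eigenvalue is less than, equal to, or greater than $2$. The first two classes are those listed in the introduction.

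A \emph{network} $\bfW$ is a choice of hidden widths and of a matrix $W_e\in\R^{d_{t(e)}\times d_{s(e)}}$ for each edge $e\colon s(e)\to t(e)$. For a walk $p$ in $\Gamma$ of length $|p|\ge0$, let $W_p$ be the composition of the weights along $p$, where an edge crossed backwards contributes $W_e^\top$. The \emph{framing vectors} at a hidden vertex $i$ are its bias $b_i$, the columns of the weights from inputs to $i$, and the rows of the weights from $i$ to outputs. They lie in $\R^{d_i}$. Their number $w_i$ does not depend on the hidden widths.

\subsection{Radial activations}
Fix a \emph{profile} $\varphi\colon[0,\infty)\to\R$, and use the activation $\rho(v)=\varphi(|v|^2)v$ at every hidden vertex. On an input $x=(x_j)\in\R^{\din}$, the preactivations are
\begin{equation}\label{eq:forward}
z_i(x)=b_i+\sum_{e\colon j\to i,\ j\text{ input}}W_ex_j+\sum_{e\colon j\to i,\ j\text{ hidden}}\lambda_j(x)W_ez_j(x),\qquad \lambda_j=\varphi(|z_j|^2).
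\end{equation}
The same formula at the outputs defines the feedforward function $F_\bfW\colon\R^{\din}\to\R^{\dout}$. Two profiles will be used for lower bounds:
\[
\pstep(s)=\frac1{1+e^{\beta(\tau-s)}}\quad(\beta>0,\ \tau\in\R),\qquad\qquad \ptanh(s)=\frac{\tanh\sqrt s}{\sqrt s}.
\]
For $\tau=1$ and large $\beta$, the first is a smoothing of the Step-ReLU of \cite{GLW21}. The second gives the isotropic tanh used in \cite{Bir26}.

\subsection{Training equivalence}
A \emph{training step} is a step of gradient descent on all weights, with any batch, differentiable cost function, and learning rate. Gradients are computed by backpropagation from
\begin{equation}\label{eq:jac}
D\rho(z)=\varphi(|z|^2)\,\id+2\varphi'(|z|^2)\,zz^\top .
\end{equation}
Where $\varphi$ is not differentiable, $\varphi'$ may be given any fixed value.

Two networks are \emph{$K$-equivalent} if their feedforward functions coincide after every common sequence of at most $K$ training steps, including the empty one. We allow $K=\infty$. Our lower bounds use only single-sample steps with the squared loss and one fixed learning rate.

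\subsection{Balanced networks}
For a hidden vertex $i$, set
\[
\mu_i(\bfW)=\sum_{t(e)=i}W_eW_e^\top-\sum_{s(e)=i}W_e^\top W_e,
\]
where the sums run over the edges of $\Gamma$. We call $\bfW$ \emph{balanced} if, for each $i$, there is a scalar $c_i$ such that the image of $\mu_i(\bfW)-c_i\id$ lies in the span of the framing vectors at $i$. There are two standard sources of examples.
\begin{enumerate}
\item Orthogonal initialization \cite{SMG14}: each weight between hidden vertices is a multiple of a square orthogonal matrix, and the other weights are arbitrary.
\item Solutions of the moment map equations, which ask that the expression above be scalar when the sums run over \emph{all} edges of $\quiver$. These include the balanced initializations of \cite{ACH18}.
\end{enumerate}

\section{Krylov model compression}\label{sec:krylov}

In this section, we give a compression that commutes with training and show that it is close to optimal for each generic network. Balance is not assumed. The proofs are in Appendices \ref{app:upper} and \ref{app:observe}.

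\subsection{The algorithm}
The \emph{Krylov space} $U_i^r(\bfW)\subseteq\R^{d_i}$ is the span of the vectors $W_pu$, where $p$ is a walk of length at most $r$ ending at $i$, and $u$ is a framing vector at the start of $p$. Equivalently, $U_i^0$ is spanned by the framing vectors at $i$, and
\[
U_i^{r+1}=U_i^r+\sum_{e\colon j\to i}W_eU_j^r+\sum_{e\colon i\to j}W_e^\top U_j^r ,
\]
with sums over the edges of $\Gamma$. Orthonormal bases can thus be computed by repeated QR decompositions.

Let $Q_i$ be a matrix whose columns are an orthonormal basis of $U_i^r$. The compressed network $\bfW^{[r]}$ has weights $Q_{t(e)}^\top W_eQ_{s(e)}$, where $Q_i=\id$ at vertices that are not hidden. The Krylov spaces stabilize as $r$ grows, and we call the limiting network the \emph{core} of $\bfW$. Let $\ell$ be the length of the longest directed path of hidden vertices.

\begin{theorem}\label{thm:compress}
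For every profile, $\bfW$ is $K$-equivalent to $\bfW^{[r]}$ whenever $r\ge(2K+1)\ell$. In particular, $\bfW$ is $\infty$-equivalent to its core.
\end{theorem}

\subsection{A converse}
For the profile $\pstep$ or $\ptanh$, we call a network \emph{nondegenerate} if the following hold.
\begin{itemize}
\item[(N1)] We have $\ip{u}{W_pb_i}\ne0$ for every directed path $p$ of hidden vertices (possibly of length zero), where $i$ is the start of $p$ and $u$ is any framing vector at its end.
\item[(N2)] Each $z_i(0)$ is nonzero. The germs at $0$ of the $h$ functions $|z_i|^2$ (for $\pstep$) or $|z_i|$ (for $\ptanh$) are linearly independent over $\Q$ modulo constants.
\end{itemize}
Almost every network with hidden widths at least two is nondegenerate (Lemma \ref{lem:generic}). By an \emph{automorphism} of $\quiver$ we mean one that moves only hidden vertices.

\begin{theorem}\label{thm:converse}
Let $\varphi=\pstep$. Let $\bfW$ be nondegenerate, and let $\bfW'$ be any network on $\quiver$, with hidden widths $d_i'$.
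\begin{enumerate}
\item If $\bfW'$ is $K$-equivalent to $\bfW$, then, after relabeling $\bfW'$ by an automorphism,
\[
d_i'\ \ge\ \dim U_i^r(\bfW)\qquad\text{for all $i$ and all $r$ with $4r+1\le K$.}
\]
\item The two networks are $\infty$-equivalent if and only if their cores agree up to an automorphism and orthogonal changes of basis at the hidden vertices.
\end{enumerate}
\end{theorem}

Thus the least number of neurons in a network $K$-equivalent to $\bfW$ lies between the total Krylov dimensions at depths $\lfloor(K-1)/4\rfloor$ and $(2K+1)\ell$.

The proof has two parts. First, the feedforward function determines the inner products $\ip{u}{W_pv}$ for certain short walks $p$. Second, training lets us differentiate one known quantity along the gradient of another, and two such derivatives suffice to lengthen a walk by one edge in any direction.

\section{The trichotomy}

\subsection{The main theorem}
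For a fixed profile, let $\kappa(K)$ be the least $N$ such that every balanced network on $\quiver$, of any widths, is $K$-equivalent to a network on $\quiver$ with at most $N$ neurons. The smaller network need not be balanced, and it may be found by any method.

\begin{theorem}\label{thm:main}
The following upper bounds hold for every profile, and the lower bounds hold for $\pstep$.
\begin{enumerate}
\item If all components of $\Gamma$ are Dynkin, then $\kappa(\infty)$ is finite. The core of a balanced network has widths bounded by the entries of
\[
(1+J)(2-A)^{-1}w,
\]
where $w=(w_i)$, and $J$ is the permutation matrix of the diagram involution $-w_0$, with $w_0$ the longest element of the Weyl group.
\item If some component is Euclidean and none is wild, then $\kappa(K)=\Theta(K^2)$.
\item If some component is wild, then $\kappa(K)=2^{\Theta(K)}$.
\end{enumerate}
\end{theorem}

All three cases occur among small architectures. The Y-shaped network in \cite[Figure 2]{GW22} has hidden graph $E_6$, so boundedly many neurons reproduce all of its training. One more layer in its trunk gives $\widetilde E_6$, and the cost becomes quadratic. A second makes it exponential.

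For the upper bounds, balance makes the successive quotients of the Krylov spaces into a module over the preprojective algebra of $\Gamma$ (Appendix \ref{app:upper}). For the lower bounds, we deform a balanced representation so that suitable combinations of walks act, to first order, as two commuting variables in the Euclidean case and as two free variables in the wild case (Appendix \ref{app:growth}).

\subsection{Sequential networks}
In type $A$ the bound is exact. The second part of the next result shows that balance cannot be dropped, and applies for instance to Gaussian initialization.

\begin{theorem}\label{thm:mlp}
Let $\quiver$ be the sequential quiver with $L$ hidden layers.
\begin{enumerate}
\item For every profile, each balanced network is $\infty$-equivalent to one whose $i$-th hidden width is at most $\din+\dout+i(L+1-i)$. For $\pstep$, there is a balanced network such that every $\infty$-equivalent network has at least these widths.
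\item Let $\varphi=\pstep$, and let the hidden widths be large enough in terms of $K$. For almost every choice of weights, the least number of neurons in a $K$-equivalent network is $\Theta(1)$ if $L=1$, is $\Theta(K)$ if $L=2$, and is $2^{\Theta(K)}$ if $L\ge3$.
\end{enumerate}
\end{theorem}

For comparison, the compression of \cite{GLW21, GW22} preserves the initial function with widths at most $\din+i$.

\subsection{Other activations and other models}
An \emph{experiment} consists of a list of at most $K$ training samples, a test input, and an output coordinate. Its \emph{outcome} on a network is the prediction made after one step on each sample in turn, with the squared loss and a fixed learning rate.

A \emph{simulator with $M$ parameters} assigns to each experiment a function on $\R^M$. We require only that $\R^M$ be covered by countably many sets on which this function is Lipschitz. The simulator \emph{reproduces} $\bfW$ if the values of these functions at some point of $\R^M$ are the outcomes on $\bfW$. For example, a ReLU network of any architecture with $M$ weights, trained by gradient descent, is a simulator.

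\begin{theorem}\label{thm:any}
Let $\psi$ be real analytic near $[0,\infty)$. Let the profile be $\pstep$, or $\ptanh$, or $(1-t)\psi+t\pstep$ with $t$ outside a certain countable subset of $\R$. Then a simulator that reproduces all balanced networks on $\quiver$ has $\Omega(K^2)$ parameters if $\Gamma$ has a Euclidean component, and $2^{\Omega(K)}$ parameters if $\Gamma$ has a wild component.

In particular, for these profiles $\kappa$ is bounded if and only if all components are Dynkin, and polynomially bounded if and only if no component is wild.
\end{theorem}

\begin{rmk}
The statement fails for the identity activation. Let one input feed four hidden vertices, and let these feed a fifth, which feeds the output. Then $\Gamma=\widetilde D_4$. For the identity activation, the four vertices can be merged into one layer without affecting training. If $W$ is the merged hidden weight, balance at the fifth vertex says that $WW^\top$ is scalar modulo the framing vectors there. The core of the merged network therefore has bounded widths. It can be placed back on $\quiver$ by giving three of the four vertices width zero.
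\end{rmk}

\section{Conclusions and future work}

Ordinary gradient descent on a radial quiver neural network can be compressed without loss, and for balanced weights the cost is governed by the type of the hidden graph. The complete invariant of a nondegenerate network under training is its core, at least for the smoothed Step-ReLU.

Several questions remain. Our lower bounds do not cover the discontinuous Step-ReLU, nor algebraic activations such as the squashing function. We do not know whether the widths in Theorem \ref{thm:main}(1) are optimal for Dynkin quivers other than the sequential ones. Finally, our lower bounds concern exact agreement, and the cost of reproducing training up to a given error may be smaller.

\begin{thebibliography}{ABHR21}
\bibitem[ABHR21]{ABHR21} M. Armenta, T. Br\"ustle, S. Hassoun, M. Reineke, \emph{Double framed moduli spaces of quiver representations}, arXiv:2109.14589.
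\bibitem[ACH18]{ACH18} S. Arora, N. Cohen, E. Hazan, \emph{On the optimization of deep networks: implicit acceleration by overparameterization}, ICML 2018.
\bibitem[AJ20]{AJ20} M. Armenta, P.-M. Jodoin, \emph{The representation theory of neural networks}, arXiv:2007.12213.
\bibitem[Ax71]{Ax71} J. Ax, \emph{On Schanuel's conjectures}, Ann. of Math. 93 (1971).
\bibitem[Bir26]{Bir26} G. Bird, \emph{Isotropic activation functions enable deindividuated neurons and adaptive topologies}, arXiv:2602.23405.
\bibitem[CCFF24]{CCFF24} L. Chizat, M. Colombo, X. Fern\'andez-Real, A. Figalli, \emph{Infinite-width limit of deep linear neural networks}, Comm. Pure Appl. Math. 77 (2024).
\bibitem[Disc26]{Disc26} \emph{Lost in discretization: which conservation laws survive gradient steps?}, arXiv:2612.47272.
\bibitem[EE07]{EE07} P. Etingof, C.-H. Eu, \emph{Koszulity and the Hilbert series of preprojective algebras}, Math. Res. Lett. 14 (2007).
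\bibitem[Fef94]{Fef94} C. Fefferman, \emph{Reconstructing a neural net from its output}, Rev. Mat. Iberoamericana 10 (1994).
\bibitem[Gab72]{Gab72} P. Gabriel, \emph{Unzerlegbare Darstellungen I}, Manuscripta Math. 6 (1972).
\bibitem[GLW21]{GLW21} I. Ganev, T. van Laarhoven, R. Walters, \emph{Universal approximation and model compression for radial neural networks}, arXiv:2107.02550.
\bibitem[GW22]{GW22} I. Ganev, R. Walters, \emph{Quiver neural networks}, arXiv:2207.12773.
\bibitem[HK77]{HK77} R. Hermann, A. Krener, \emph{Nonlinear controllability and observability}, IEEE Trans. Automat. Control 22 (1977).
\bibitem[JL21]{JL21} G. Jeffreys, S.-C. Lau, \emph{K\"ahler geometry of quiver varieties and machine learning}, arXiv:2101.11487.
\bibitem[Kac80]{Kac80} V. Kac, \emph{Infinite root systems, representations of graphs and invariant theory}, Invent. Math. 56 (1980); part II, J. Algebra 78 (1982).
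\bibitem[Kin94]{Kin94} A. King, \emph{Moduli of representations of finite dimensional algebras}, Quart. J. Math. 45 (1994).
\bibitem[KR05]{KR05} S. Kruglyak, A. Roiter, \emph{Locally scalar graph representations in the category of Hilbert spaces}, Funct. Anal. Appl. 39 (2005).
\bibitem[Lau26]{Lau26} S.-C. Lau, \emph{Divergence of learning dynamics and compactification on quiver moduli}, arXiv:2612.22491.
\bibitem[LP90]{LP90} L. Le Bruyn, C. Procesi, \emph{Semisimple representations of quivers}, Trans. Amer. Math. Soc. 317 (1990).
\bibitem[MOV06]{MOV06} A. Malkin, V. Ostrik, M. Vybornov, \emph{Quiver varieties and Lusztig's algebra}, Adv. Math. 203 (2006).
\bibitem[Sch92]{Sch92} A. Schofield, \emph{General representations of quivers}, Proc. London Math. Soc. 65 (1992).
\bibitem[SMG14]{SMG14} A. Saxe, J. McClelland, S. Ganguli, \emph{Exact solutions to the nonlinear dynamics of learning in deep linear neural networks}, ICLR 2014.
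\bibitem[Wan25]{Wan25} H.-Y. Wang, D. Luo, T. Poggio, I. Chuang, L. Ziyin, \emph{A universal compression theory for lottery ticket hypothesis and neural scaling laws}, arXiv:2510.00504.
\bibitem[Yar23]{Yar23} C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, Q. Qu, \emph{The law of parsimony in gradient descent for learning deep linear networks}, arXiv:2306.01154.
\bibitem[ZXPC26]{ZXPC26} L. Ziyin, Y. Xu, T. Poggio, I. Chuang, \emph{Neural quadratic forms: a unified minimal model for sudden learning and scaling laws}, arXiv:2608.13335.
\end{thebibliography}

\appendix

\section{Model compression}\label{app:upper}

In this appendix, we prove all of the upper bounds.

\subsection{Proof of Theorem \ref{thm:compress}}
All Krylov spaces below are those of the initial network $\bfW$. Identify the $i$-th hidden space of $\bfW^{[r]}$ with $U_i^r$. The hidden weights of $\bfW^{[r]}$ and their transposes are then the restrictions of $W_e$ and $W_e^\top$, followed by orthogonal projection onto $U^r$.

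We show by induction that the following hold after $k\le K$ common steps.
\begin{itemize}
\item The two networks have the same framing vectors, and these lie in $U^{2k\ell}$.
\item For each edge $e\colon j\to i$ of $\Gamma$, both weights have changed by the same matrix $\Delta_e$, which is a sum of matrices $vv'^\top$ with $v\in U_i^{2k\ell}$ and $v'\in U_j^{2k\ell}$.
\item The weights on edges with no hidden endpoint agree.
\end{itemize}
This is clear for $k=0$. Assume it for $k$. Let $a(i)\le\ell$ and $a'(i)\le\ell$ be the lengths of the longest directed hidden paths ending and starting at $i$, respectively.

By induction along the topological order, \eqref{eq:forward} shows that $z_i(x)$ is the same in both networks and lies in $U_i^{2k\ell+a(i)}$. Indeed, each $W_e$ raises the depth by at most one, and the projections have no effect because $(2k+1)\ell\le r$. So the feedforward functions agree after $k$ steps.

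Now let $k<K$, and let $\delta_i$ be the gradient of the cost of one sample with respect to $z_i$. It is obtained by applying $D\rho(z_i)$ to a combination of the output rows at $i$ and the vectors $(W_e+\Delta_e)^\top\delta_j$, for hidden edges $e\colon i\to j$. By \eqref{eq:jac}, the vector $D\rho(z_i)v$ lies in the span of $v$ and $z_i$. Induction in the reverse order shows that $\delta_i$ is the same in both networks and lies in $U_i^{(2k+1)\ell+a'(i)}$. Again the projections have no effect, because $(2k+2)\ell\le r$.

The gradient of a framing vector at $i$ is a multiple of $\delta_i$ or of $z_i$, and the gradient of the weight on $e\colon j\to i$ is $\lambda_j\delta_iz_j^\top$. Summing over the batch gives the three statements for $k+1$. \qed

\subsection{Upper bounds in Theorems \ref{thm:main} and \ref{thm:mlp}(1)}
Let $\bar e$ denote the edge $e$ crossed backwards. The preprojective algebra $\Pi$ is the algebra of walks in $\Gamma$, graded by length, modulo the relations $\sum_{t(e)=i}e\bar e=\sum_{s(e)=i}\bar ee$. Let $(H_k)_{ij}$ be the dimension of the span in $\Pi$ of the walks of length $k$ from $j$ to $i$. For connected $\Gamma$, the results of \cite{MOV06, EE07} state that
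\[
\sum_kH_kt^k=\begin{cases}(1+Jt^{\mathsf h})(1-At+t^2)^{-1}&\text{if $\Gamma$ is Dynkin, with Coxeter number $\mathsf h$,}\\(1-At+t^2)^{-1}&\text{otherwise,}\end{cases}
\]
and that the series is a polynomial in the first case.

Let $\bfW$ be balanced, and set $U^{-1}=0$. The maps $W_e$ and $W_e^\top$ induce operators of degree one on $\bigoplus_{k,i}U_i^k/U_i^{k-1}$. Balance gives $\mu_iU_i^k\subseteq U_i^k$, so the operator of degree two induced by $\mu_i$ vanishes. The sum is therefore a $\Pi$-module generated in degree zero, and
\[
\dim U_i^r\le\sum_{k\le r}(H_kw)_i .
\]
We apply this to each component of $\Gamma$.
\begin{itemize}
\item For a Dynkin component, setting $t=1$ gives the bound $(1+J)(2-A)^{-1}w$ for all $r$.
\item For a Euclidean component, $H_k$ is the $k$-th Chebyshev polynomial of the second kind evaluated at $A/2$. Since $\|A\|=2$, we have $\|H_k\|\le k+1$, and the bound is $O(r^2)$.
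\item For any component, counting walks gives the bound $2^{O(r)}$.
\end{itemize}
The upper bounds in Theorem \ref{thm:main} now follow from Theorem \ref{thm:compress}.

For the sequential quiver, $w=\mathbf 1+\din\epsilon_1+\dout\epsilon_L$, where the $\epsilon_i$ are the standard basis vectors, and $J$ reverses the vertices. The $i$-th entries of $(2-A)^{-1}\mathbf 1$, $(2-A)^{-1}\epsilon_1$, and $(2-A)^{-1}\epsilon_L$ are
\[
\frac{i(L+1-i)}2,\qquad\frac{L+1-i}{L+1},\qquad\frac i{L+1}.
\]
This gives the bound $\din+\dout+i(L+1-i)$. \qed

\section{What training reveals}\label{app:observe}

In this appendix, we prove Theorem \ref{thm:converse}. All profiles are analytic near $[0,\infty)$.

\subsection{The polynomials of a network}
Replace each $\lambda_j$ in \eqref{eq:forward} by an indeterminate $\Lambda_j$. This turns $z_i$ and $F_\bfW$ into vector-valued polynomials $Z_i(x,\Lambda)$ and $P(x,\Lambda)$, of degree at most one in each variable. Set $q_i=|Z_i|^2$ and
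\[
g(\bfW)=(q_1,\dots,q_h,P).
\]
We will use the following coefficients. Each of the last three is zero if $\quiver$ lacks the relevant edge.
\begin{equation}\label{eq:coeffs}
\begin{array}{ll}
\text{the constant term of $q_i$:}&|b_i|^2;\\
\text{the coefficient of $\Lambda_j$ in $q_i$:}&2\ip{b_i}{W_eb_j},\text{ where }e\colon j\to i;\\
\text{the coefficient of an input coordinate in $q_i$:}&2\ip{b_i}{u},\text{ with $u$ the corresponding column};\\
\text{the coefficient of $\Lambda_i$ in a coordinate of $P$:}&\ip{b_i}{u},\text{ with $u$ the corresponding row}.
\end{array}
\end{equation}
More generally, let $p$ be a directed path from $i$ to a hidden vertex with an output row $u$. Since $\quiver$ has no double edges, $p$ is determined by its set of vertices. Hence $\ip{u}{W_pb_i}$ is the coefficient of $\prod_{j\in p}\Lambda_j$ in a coordinate of $P$. So (N1) implies that every $\Lambda_i$ occurs in $P$.

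Let $G$ be the finite-dimensional space of all tuples $(q_1,\dots,q_h,P)$ in which $q_i$ is a real polynomial in $x,\Lambda_1,\dots,\Lambda_{i-1}$ of degree at most two in each variable, and $P$ has degree at most one in each variable. We write $g_\alpha$ for the coefficients of $g\in G$. Define
\[
\Phi(x;g)=P(x,\lambda),\qquad\text{where}\quad\lambda_i=\varphi\big(q_i(x,\lambda_1,\dots,\lambda_{i-1})\big).
\]
For each $x$, this is analytic in $g$ near $g(\bfW)$, and $F_\bfW(x)=\Phi(x;g(\bfW))$. We call $\bfW$ \emph{regular} if the functions $x\mapsto\partial_\alpha\Phi(x;g(\bfW))$ are linearly independent, where $\partial_\alpha=\partial/\partial g_\alpha$.

\subsection{Algebraic independence}
We use the following theorem of Ax \cite[Theorem 3]{Ax71}. If analytic germs $y_1,\dots,y_M$ are linearly independent over $\Q$ modulo constants, then $\CC(y,e^y)$ has transcendence degree over $\CC$ at least $M$ plus the generic rank of the Jacobian of $y$.

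\begin{lemma}\label{lem:ax}
Let $y_1,\dots,y_M$ be analytic germs at $0\in\R^n$ that are linearly independent over $\Q$ modulo constants, and algebraic over $\CC(x,e^{y})$. Then $e^{y_1},\dots,e^{y_M}$ are algebraically independent over $\CC(x)$.
\end{lemma}

\begin{proof}
For all but countably many real $\varepsilon$, the germs $y_1,\dots,y_M,\varepsilon x_1,\dots,\varepsilon x_n$ are still independent over $\Q$ modulo constants. By Ax's theorem, $\CC(x,y,e^y,e^{\varepsilon x})$ has transcendence degree at least $M+2n$. Hence $\CC(x,e^y)$ has transcendence degree at least $M+n$.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $\varphi$ be $\pstep$ or $\ptanh$. If {\rm(N2)} holds for the vertices $1,\dots,k$, then $\lambda_1,\dots,\lambda_k$ are algebraically independent over $\CC(x)$.
\end{lemma}

\begin{proof}
Put $f_i=\beta(\tau-|z_i|^2)$ or $f_i=2|z_i|$, respectively, for $i\le k$. Then
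\[
\lambda_i=\frac1{1+e^{f_i}}\qquad\text{or}\qquad\lambda_i=\frac2{f_i}\cdot\frac{e^{f_i}-1}{e^{f_i}+1}.
\]
Each $f_i$ is algebraic over $\CC(x,\lambda_1,\dots,\lambda_{i-1})$. By induction, the fields $\CC(x,\lambda_1,\dots,\lambda_k)$ and $\CC(x,e^{f_1},\dots,e^{f_k})$ have the same algebraic closure, and it contains the $f_i$. Now apply Lemma \ref{lem:ax}.
\end{proof}

\begin{lemma}\label{lem:generic}
Fix hidden widths $d_i\ge2$ and weights on the edges of $\Gamma$ such that $W_p\ne0$ for every directed path $p$. Then almost every choice of framing vectors gives a nondegenerate network.
\end{lemma}

\begin{proof}
Each expression in (N1) is a nonzero polynomial in the framing vectors. We prove (N2) for the vertices $1,\dots,i$ by induction on $i$.

The vertex $i$ receives an edge from an input or from a hidden vertex, so $Z_i-b_i$ is a nonconstant polynomial for almost every choice. Fix all framing vectors except $b_i$ so that this holds, and so that (N2) holds for the earlier vertices. By Lemma \ref{lem:indep}, the function $v=z_i-b_i$ is nonconstant. It does not depend on $b_i$. Choose inputs $x^{(k)}\to0$ with $v(x^{(k)})\ne v(0)$.

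Let $\nu=2$ for $\pstep$ and $\nu=1$ for $\ptanh$. A rational relation between the $i$-th germ and the earlier ones prescribes, for all large $k$, the value of
\[
|b_i+v(x^{(k)})|^\nu-|b_i+v(0)|^\nu .
\]
Since $d_i\ge2$, the level sets of this function of $b_i$ have measure zero. There are countably many relations and countably many $k$, so Fubini's theorem completes the induction.
\end{proof}

\begin{prop}\label{prop:regular}
For $\pstep$ and $\ptanh$, every nondegenerate network is regular.
\end{prop}

\begin{proof}
The two profiles satisfy $\varphi'=\beta\varphi(1-\varphi)$ and $\varphi'=(1-\varphi-s\varphi^2)/(2s)$, respectively. In both cases,
\[
\varphi'(s)=a\varphi(s)^2+r_1(s)\varphi(s)+r_0(s),
\]
with a constant $a\ne0$ and rational functions $r_0,r_1$. Put $\Theta_i=a\Lambda_i^2+r_1(q_i)\Lambda_i+r_0(q_i)$.

Suppose that the derivative of $\Phi(x;\cdot)$ in the direction $(\dot q_1,\dots,\dot q_h,\dot P)\in G$ vanishes for all $x$. By the chain rule, the derivative of $\lambda_i$ is $\Theta_iR_i$ evaluated at $\Lambda=\lambda(x)$, where
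\[
R_i=\dot q_i+\sum_{j<i}\frac{\partial q_i}{\partial\Lambda_j}\Theta_jR_j\ \in\ \R(x,\Lambda_1,\dots,\Lambda_{i-1}).
\]
Lemma \ref{lem:indep} then gives an identity of rational functions,
\[
\dot P+\sum_j\Theta_jR_j\frac{\partial P}{\partial\Lambda_j}=0 .
\]
Suppose some $R_i$ is nonzero, and take the largest such $i$. Then $\dot P$ and the terms with $j<i$ have degree at most one in $\Lambda_i$. The coefficient of $\Lambda_i^2$ is therefore $aR_i\,\partial P/\partial\Lambda_i$, which is nonzero. This is a contradiction. So all $R_i$ vanish, and hence so do all $\dot q_i$ and $\dot P$.
\end{proof}

\subsection{What the feedforward function determines}

\begin{prop}\label{prop:rigid}
Let $\varphi=\pstep$, let $\bfW$ be nondegenerate, and let $\bfW'$ be any network on $\quiver$ with $F_{\bfW'}=F_\bfW$. Then there is an automorphism $\sigma$ with $\lambda'_{\sigma(i)}=\lambda_i$ for all $i$. After relabeling $\bfW'$ by $\sigma$, we have $g(\bfW')=g(\bfW)$.
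\end{prop}

\begin{proof}
Let $f_i=\beta(\tau-|z_i|^2)$, and define $f_j'$ in the same way for $\bfW'$. Extend $f_1,\dots,f_h$, using some of the $f_j'$, to a basis of the rational span of all these functions modulo constants. Divide the basis by a common denominator $N\geq 1$. We obtain $y_1,\dots,y_M$ such that $f_i=Ny_i$ for $i\le h$, and each $f_j'$ is an integer combination of the $y_k$ plus a real constant. With $T_k=e^{y_k}$,
\[
\lambda_i=\frac1{1+T_i^N},\qquad\lambda_j'=\frac1{1+a_jT^{\nu_j}}\qquad(a_j>0,\ \nu_j\in\mathbb Z^M).
\]
Each $y_k$ is a polynomial in $x,\lambda,\lambda'$, and so lies in $\CC(x,T)$. By Lemma \ref{lem:ax}, the $T_k$ are algebraically independent over $\CC(x)$. Thus $P(x,\lambda)=P'(x,\lambda')$ is an identity of rational functions of $x$ and $T$.

Fix $i\le h$. Since $\Lambda_i$ occurs in $P$, the left side has a pole along $T_i=\omega$ exactly when $\omega^N=-1$. For such an $\omega$, some denominator $1+a_jT^{\nu_j}$ must vanish identically on $T_i=\omega$. This forces $T^{\nu_j}=T_i^{k_i}$ for some integer $k_i\ne0$, and $a_j=1$. Different $i$ give different $j$, and both networks have $h$ hidden vertices. We obtain a permutation $\sigma$ with
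\[
\lambda'_{\sigma(i)}=\frac1{1+T_i^{k_i}}\qquad\text{for all }i.
\]
The right side of the identity depends on $T_i$ only through $\lambda'_{\sigma(i)}$, in which it has degree exactly one. Comparing the numbers of poles in $T_i$ gives $k_i=\pm N$. Hence $\lambda'_{\sigma(i)}$ is $\lambda_i$ or $1-\lambda_i$.

In the second case, $|z_i|^2+|z'_{\sigma(i)}|^2=2\tau$. The entries of both vectors are real polynomials in $x$ and $\lambda$. By Lemma \ref{lem:indep}, the sum of the squares of these polynomials is constant, so each of them is constant. This contradicts (N2). Therefore $\lambda'_{\sigma(i)}=\lambda_i$ and $|z'_{\sigma(i)}|^2=|z_i|^2$ for all $i$. By Lemma \ref{lem:indep} again, $q'_{\sigma(i)}=q_i$ and $P'=P$ once the variables are renamed by $\sigma$.

Finally, by (N1), the coefficients \eqref{eq:coeffs} of $\bfW$ are nonzero whenever the relevant edge exists. They equal the corresponding coefficients of $\bfW'$. So $\sigma$ takes edges to edges, and is an automorphism.
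\end{proof}

\subsection{From short walks to long walks}
Let $p$ be a walk, let $v$ be a framing vector at its start, and let $u$ be one at its end. We call
\[
m_p(u,v)=\ip{u}{W_pv}
\]
a \emph{moment} of length $|p|$. We regard moments, and the coefficients $g_\alpha$, as functions on the disjoint union of the parameter spaces for all widths. Define derivations $D_\alpha f=\ip{\nabla g_\alpha}{\nabla f}$. Let $\Obs_k$ be the algebra generated by the functions $D_{\alpha_1}\cdots D_{\alpha_j}g_\alpha$ with $0\le j\le k$. Then $D_\alpha\Obs_k\subseteq\Obs_{k+1}$.

\begin{lemma}\label{lem:words}
Every moment of length $r$ belongs to $\Obs_{2r+1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:coeffs}, the following derivations are among the $D_\alpha$, up to constant factors. Here $e\colon j\to i$ is an edge of $\Gamma$, and $u\ne b_i$ is a framing vector at $i$. Unlisted weights are sent to zero.
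\begin{align*}
E_i&\colon\quad b_i\mapsto b_i;\\
D_e&\colon\quad b_i\mapsto W_eb_j,\quad b_j\mapsto W_e^\top b_i,\quad W_e\mapsto b_ib_j^\top;\\
D_u&\colon\quad b_i\mapsto u,\quad u\mapsto b_i.
\end{align*}
Thus $D_e$ acts on a moment in two ways. It extends the walk by $e$ at each end that carries a bias and is incident to $e$. It also cuts the walk at each occurrence of $e$, which gives a product of two shorter moments with biases at the cut.

Write $m_p$ for the moment with biases at both ends. It is unchanged when $p$ is reversed. We first show that $m_p\in\Obs_{2|p|}$. This holds in length zero. Assume it up to length $r$, and let $q=(i_0,\dots,i_{r+1})$ be a walk with last edge $e$. Apply $D_e$ to the moment of $(i_0,\dots,i_r)$. The terms coming from cuts lie in $\Obs_{2r}$. There are three cases.

\emph{Case 1: $i_0$ is not on $e$.} Only one end is extended, so $m_q\in\Obs_{2r+1}$.

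In the other two cases we obtain $m_q+m_{q'}\in\Obs_{2r+1}$, where $q'$ is the walk $(i_0,\dots,i_r)$ with $e$ added at the start.

\emph{Case 2: $i_0=i_{r+1}$.} The only bias in $m_q$ is $b_{i_0}$, and the only bias in $m_{q'}$ is $b_{i_r}$, where $i_r\ne i_0$. Applying $E_{i_0}$ gives $2m_q\in\Obs_{2r+2}$.

\emph{Case 3: $i_0=i_r$.} If $q$ uses no edge other than $e$, then $q'$ is the reverse of $q$, and $2m_q\in\Obs_{2r+1}$. Otherwise, we use induction on the number of consecutive occurrences of $e$ at the end of $q$. If there is only one, then $q'$ falls under Case 1, because $\Gamma$ has no double edges. If there are more, then $q'$ falls under Case 3 with one occurrence fewer. Either way $m_{q'}\in\Obs_{2r+1}$, and so $m_q\in\Obs_{2r+1}$.

This completes the induction. Next, let $v$ be a framing vector that is not a bias, and write $b$ for the bias at the end of $p$. We claim that $m_p(b,v)\in\Obs_{2|p|}$. In length zero this follows from \eqref{eq:coeffs}. If $q$ is $p$ followed by $e$, then $D_em_p(b,v)$ equals $m_q(b,v)$ plus products of shorter moments of the two kinds considered so far. The claim follows by induction.

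Finally, if $u$ is not a bias either, then $D_um_p(b,v)$ equals $m_p(u,v)$, plus $m_p$ when $u$ and $v$ are the same framing vector. Up to reversing $p$, this covers all moments.
\end{proof}

For $x\in\R^{\din}$ and $\xi\in\R^{\dout}$, set
\[
\gamma_{x,\xi}(\bfW)=\bfW+\nabla_\bfW\ip{\xi}{F_\bfW(x)}.
\]
This is the training step with learning rate $\eta$ and cost $\frac12|F_\bfW(x)-y|^2$, for the label $y=F_\bfW(x)+\xi/\eta$. Networks with the same feedforward function require the same label. By induction, two $K$-equivalent networks have the same feedforward function after any common sequence of at most $K$ maps $\gamma_{x,\xi}$. This uses only that all experiments have equal outcomes on them.

\begin{prop}\label{prop:moments}
Let $\bfW$ be regular. Suppose that, for all $0\le k\le K$ and all inputs $x_1,\dots,x_k$,
\begin{equation}\label{eq:gagree}
g\big(\gamma_{x_k,\xi_k}\cdots\gamma_{x_1,\xi_1}\bfW\big)=g\big(\gamma_{x_k,\xi_k}\cdots\gamma_{x_1,\xi_1}\bfW'\big)
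\end{equation}
for all sufficiently small $\xi_1,\dots,\xi_k$. Then $\bfW$ and $\bfW'$ have the same moments of length at most $(K-1)/2$.
\end{prop}

\begin{proof}
Let $X_{x,\xi}$ be differentiation along $\nabla\ip{\xi}{F(x)}$. In \eqref{eq:gagree}, replace $\xi_l$ by $\varepsilon_l\xi_l$ and apply $\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_k}$ at zero. This shows that
\begin{equation}\label{eq:lie}
X_{x_1,\xi_1}\cdots X_{x_k,\xi_k}\,g
\end{equation}
has the same value at $\bfW$ and $\bfW'$, for all $k\le K$.

By the chain rule, $X_{x,\xi}=\sum_\alpha\ip{\xi}{\partial_\alpha\Phi(x;g)}D_\alpha$. Since $\bfW$ is regular, there are $\dim G$ pairs $(x^l,\xi^l)$ for which the square matrix
\begin{equation}\label{eq:matrix}
\big(\ip{\xi^l}{\partial_\alpha\Phi(x^l;g)}\big)_{l,\alpha}
\end{equation}
is invertible at $g=g(\bfW)=g(\bfW')$. Hence $D_\alpha=\sum_la_{\alpha l}(g)X_{x^l,\xi^l}$ near both networks, with the same analytic functions $a_{\alpha l}$.

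By the chain and product rules, each generator of $\Obs_K$ is then an analytic function of finitely many quantities \eqref{eq:lie} with $k\le K$, and this function is the same near both networks. So every element of $\Obs_K$ has the same value at $\bfW$ and $\bfW'$. Now apply Lemma \ref{lem:words}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}
Suppose that the networks are $K$-equivalent. By Proposition \ref{prop:rigid}, we may relabel $\bfW'$ so that $\lambda_i'=\lambda_i$ and $g(\bfW')=g(\bfW)$. We verify \eqref{eq:gagree}.

Fix $x_1,\dots,x_k$. The two trained networks depend analytically on $\xi=(\xi_1,\dots,\xi_k)$ and have the same feedforward function. The set of $\xi$ for which the first is degenerate is a countable union of analytic sets, none of which contains $0$. It therefore has measure zero. For all other $\xi$, Proposition \ref{prop:rigid} provides an automorphism $\sigma$.

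If $\sigma$ is not the identity, then the equations $\lambda'_{\sigma(i)}=\lambda_i$ fail at $\xi=0$, because the $\lambda_i$ are distinct there. So they hold only for a set of $\xi$ of measure zero. Hence \eqref{eq:gagree} holds for almost every $\xi$, and by continuity for every $\xi$. By Propositions \ref{prop:regular} and \ref{prop:moments}, the networks have the same moments of length at most $(K-1)/2$.

The Gram matrix of the vectors $W_pu$ spanning $U_i^r$ consists of moments of length at most $2r$. If $4r+1\le K$, it is the same for both networks. Its rank is $\dim U_i^r(\bfW)$, and is at most $d_i'$. This proves (1).

If $K=\infty$, then all moments agree. The rule $W_pu\mapsto W_p'u'$, where $u'$ is the framing vector of $\bfW'$ corresponding to $u$, then defines isometries between the hidden spaces of the cores. They intertwine the hidden weights and match the framing vectors. The weights on edges with no hidden endpoint are coefficients of $P$, so they agree as well. Conversely, automorphisms and orthogonal changes of basis preserve the feedforward function and commute with training. Together with Theorem \ref{thm:compress}, this proves (2). \qed

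\section{Balanced representations and lower bounds}\label{app:growth}

In this appendix, we construct balanced networks with large Krylov spaces and complete the remaining proofs.

\subsection{Growth of Krylov spaces}

\begin{prop}\label{prop:growth}
Consider a connected acyclic quiver that is not Dynkin, and a vertex $i_0$. There is a constant $\ell_0$ such that, for every $s\ge1$, there exist a real representation $V$ and a vector $v$ at $i_0$ with the following properties.
\begin{enumerate}
\item All dimensions of $V$ are at least two, each $\mu_i(V)$ is scalar, and $V_p\ne0$ for every directed path $p$.
\item The vectors $V_pv$, for walks $p$ from $i_0$ with $|p|\le\ell_0s$, span a space of dimension at least $\binom{s+2}2$ in the Euclidean case, and at least $2^s$ in the wild case.
\end{enumerate}
\end{prop}

\begin{proof}
We work with complex representations, using Hermitian adjoints in place of transposes. This suffices. When a Hermitian space is viewed as a real Euclidean space, adjoints become transposes, and vectors that are independent over $\CC$ remain independent over $\R$.

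\emph{Step 1: a starting representation.} Let $A$ now denote the adjacency matrix of the given quiver. In the Euclidean case, let $\alpha$ be the minimal positive integer vector with $(2-A)\alpha=0$. In the wild case, let $\alpha$ be a positive integer vector such that all entries of $(2-A)\alpha$ are negative. One is obtained by approximating a large multiple of the Perron eigenvector.

In both cases $\alpha$ is a Schur root, that is, a general representation of dimension $\alpha$ has only scalar endomorphisms \cite{Kac80}. A general representation is then stable for a suitable weight \cite[Theorem 6.1]{Sch92}. A stable representation is isomorphic to one in which each $\mu_i$ is scalar \cite[Proposition 6.5]{Kin94}. Moreover, all directed paths are nonzero in a general representation, since $\alpha$ is positive. We may therefore fix a representation $S$ of dimension $\alpha$ with only scalar endomorphisms, with all directed paths nonzero, and with $\mu(S)=c$, where $c=(c_i\id)_i$.

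Let $\mathfrak g=\bigoplus_iM_{\alpha_i}(\CC)$. Define a map $\mathsf d$ from $\mathfrak g$ to the space of representations of dimension $\alpha$ by $(\mathsf dH)_e=H_{t(e)}S_e-S_eH_{s(e)}$. Its adjoint is
\[
(\mathsf d^*\zeta)_i=\sum_{t(e)=i}\zeta_eS_e^*-\sum_{s(e)=i}S_e^*\zeta_e,
\]
and
\begin{equation}\label{eq:expand}
\mu(S+\zeta)=c+\mathsf d^*\zeta+(\mathsf d^*\zeta)^*+\mu(\zeta).
\end{equation}
The kernel of $\mathsf d$ consists of the scalars. Hence the image of $\mathsf d^*$ consists of the elements of total trace zero, and $\ker\mathsf d^*$ has dimension
\[
m=1-\tfrac12\alpha^\top(2-A)\alpha .
\]
Thus $m=1$ in the Euclidean case and $m\ge2$ in the wild case. Let $\zeta_1,\dots,\zeta_m$ be an orthonormal basis of $\ker\mathsf d^*$.

\emph{Step 2: balanced deformations.} Call a tuple $X=(X_1,\dots,X_m)$ of $k\times k$ matrices \emph{admissible} if $\sum_a[X_a,X_a^*]=0$ and only scalars commute with all $X_a$ and $X_a^*$. Put $Y(X)=\sum_a\zeta_a\otimes X_a$. We claim that, for admissible $X$, there is a curve of representations
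\begin{equation}\label{eq:curve}
V(t)=S\otimes1+tY(X)+O(t^2),\qquad\mu(V(t))=c,
\end{equation}
defined for small real $t$.

Extend $\mathsf d^*$ by tensoring with $M_k(\CC)$, and put $\mathsf L(Y')=\mathsf d^*Y'+(\mathsf d^*Y')^*$. Since $\mathsf d^*Y(X)=0$, formula \eqref{eq:expand} for $S\otimes 1$ gives
\[
\mu\big(S\otimes1+tY(X)+t^2Y'\big)=c+t^2\,\Psi(t,X,Y'),\qquad\Psi(t,X,Y')=\mathsf L(Y')+\mu\big(Y(X)+tY'\big).
\]
The map $\Psi$ takes values in the Hermitian elements of $\mathfrak g\otimes M_k(\CC)$ of total trace zero. Let $\operatorname{Tr}\colon\mathfrak g\otimes M_k(\CC)\to M_k(\CC)$ be the partial trace. The image of $\mathsf L$ is the space of Hermitian elements of $\ker\operatorname{Tr}$. Since the $\zeta_a$ are orthonormal,
\[
\operatorname{Tr}\mu(Y(X))=\sum_a[X_a,X_a^*].
\]
So, for admissible $X$, there is a $Y'$ with $\Psi(0,X,Y')=0$.

The derivative of $X\mapsto\sum_a[X_a,X_a^*]$ at an admissible tuple is onto the traceless Hermitian matrices. Indeed, a Hermitian matrix orthogonal to its image commutes with all $X_a$ and $X_a^*$. Combined with the description of the image of $\mathsf L$, this shows that the derivative of $\Psi$ with respect to $(X,Y')$ is surjective at $(0,X,Y')$. The implicit function theorem gives a smooth solution $(X(t),Y'(t))$ of $\Psi=0$ through this point. This proves \eqref{eq:curve}.

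\emph{Step 3: walks that detect the deformation.} Let $\mathcal B$ be the complex algebra of walks. Let $\mathcal M$ be the algebra of all linear operators on $\bigoplus_i\CC^{\alpha_i}$, and let $\pi\colon\mathcal B\to\mathcal M$ send $p$ to $S_p$. The image of $\pi$ is closed under adjoints and has scalar commutant. So $\pi$ is surjective.

Let $\partial_a\colon\mathcal B\to\mathcal M$ be the derivative of $\pi$ when the matrices $S_e$ move in the direction $\zeta_a$ and the matrices $S_e^*$ are held fixed. Let $\bar\partial_a$ be the derivative when the $S_e^*$ move in the direction $\zeta_a^*$ and the $S_e$ are held fixed. These maps are derivations, and they vanish on walks of length zero. An element $y\in\ker\pi$ acts on $V(t)$ as
\[
t\sum_a\big(\partial_a(y)\otimes X_a+\bar\partial_a(y)\otimes X_a^*\big)+O(t^2).
\]

We claim that the map $(\partial_a,\bar\partial_a)_a\colon\ker\pi\to\mathcal M^{2m}$ is surjective. Its image is an $\mathcal M$-subbimodule, so it has the form $\mathcal M\otimes E$ for a subspace $E\subseteq\CC^{2m}$. If $E$ is proper, then a nontrivial combination $\partial=\sum_a(r_a\partial_a+r_a'\bar\partial_a)$ vanishes on $\ker\pi$. It descends to a derivation of the matrix algebra $\mathcal M$, which is inner. So $\partial=[H,\pi(\cdot)]$ for some $H$. Since $\partial$ vanishes on walks of length zero, $H\in\mathfrak g$.

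Evaluating on forward edges gives $\sum_ar_a\zeta_a=\mathsf dH$. The left side is orthogonal to the image of $\mathsf d$, so all $r_a$ vanish and $H$ is scalar. Evaluating on backward edges now shows that all $r_a'$ vanish. This contradiction proves the claim.

Consequently there are elements $y_a,y_a'\in\mathcal B$, independent of $k$ and $X$, that act on every curve \eqref{eq:curve} as
\[
y_a=t\,(1\otimes X_a)+O(t^2),\qquad y_a'=t\,(1\otimes X_a^*)+O(t^2).
\]
Let $\ell_0$ bound the lengths of the walks that occur in them.

\emph{Step 4: conclusion.} In the Euclidean case, consider the $\binom{s+2}2$ monomials $y_1^a(y_1')^b$ with $a+b\le s$. In the wild case, consider the $2^s$ words of length $s$ in $y_1,y_2$. Take a nontrivial linear combination of these, and let $f$ be its nonzero homogeneous part of lowest degree $n$. The combination acts on $V(t)$ as $t^n(1\otimes f(X))+O(t^{n+1})$, where $f(X)$ is obtained by substituting $X_a$ for $y_a$ and $X_a^*$ for $y_a'$.

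We can choose an admissible $X$ with $f(X)\ne0$. In the Euclidean case, take $k=1$: every $X_1\in\CC$ is admissible, and a nonzero polynomial in $X_1,\overline{X_1}$ does not vanish identically. In the wild case, $f$ is not an identity of $M_k(\CC)$ for large $k$, so it is nonzero on a dense open set of Hermitian pairs $X_1,X_2$. Such a pair can be chosen with scalar commutant, and we set $X_a=0$ for $a>2$.

Thus each nontrivial combination is nonzero on some vector at $i_0$ in some representation with $\mu=c$. The combinations form a finite-dimensional space, so finitely many such pairs of a representation and a vector suffice to detect all of them. Let $V$ be the direct sum of these representations and two copies of $S$, and let $v$ be the sum of the vectors. Then (1) and (2) hold.
\end{proof}

\subsection{Lower bounds in Theorem \ref{thm:main}}\label{sub:lower}
Choose a component of $\Gamma$ that is not Dynkin, and choose it wild if possible. Its first vertex $i_0$ in the topological order receives an edge from an input. Let $a$ be a column of the weight on this edge.

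Given $r\ge\ell_0$, put on this component the representation of Proposition \ref{prop:growth} with $s=\lfloor r/\ell_0\rfloor$. On the other components, use width two and identity matrices. Every $\mu_i$ is then scalar, so every choice of framing vectors gives a balanced network.

The bound in Proposition \ref{prop:growth}(2) expresses the nonvanishing of a minor, so it holds with almost every vector $a$ in place of $v$. By Lemma \ref{lem:generic}, we obtain a nondegenerate balanced network $\bfW_r$ in which the vectors $W_pa$ with $|p|\le r$ span a space of dimension
\[
N_r=\Omega(r^2)\quad\text{(Euclidean case)},\qquad N_r=2^{\Omega(r)}\quad\text{(wild case)}.
\]
For $r=\lfloor(K-1)/4\rfloor$, Theorem \ref{thm:converse} gives $\kappa(K)\ge N_r$. \qed

\subsection{Completion of the proof of Theorem \ref{thm:mlp}}
The sequential quiver has no nontrivial automorphisms.

(1) We use the irreducible representations of $\mathfrak{sl}_2$. For $1\le k\le\lceil L/2\rceil$, let $V^k$ have dimension one at the vertices $k,\dots,L+1-k$ and zero elsewhere. Give the edge $i\to i+1$ in this interval the weight $\sqrt{(i-k+1)(L+1-k-i)}$. At each vertex of the interval,
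\[
\mu_i(V^k)=(i-k)(L+2-k-i)-(i-k+1)(L+1-k-i)=2i-L-1 .
\]
This does not depend on $k$, so each $\mu_i$ is scalar on any direct sum of the $V^k$.

Take one copy of $V^k$ for each framing vector located in its interval. With $j=\min(i,L+1-i)$, the direct sum has dimension
\[
\din+\dout+\sum_{k=1}^j(L+2-2k)=\din+\dout+i(L+1-i)
\]
at the vertex $i$. Let each framing vector be the sum of the unit vectors, at its own vertex, of the copies assigned to it.

The $V^k$ are simple and pairwise non-isomorphic modules over the algebra of walks. So each framing vector generates the sum of its copies, and the core is the whole network. The same is then true for almost every choice of framing vectors. All directed paths are nonzero in $V^1$, so by Lemma \ref{lem:generic} some such choice is nondegenerate. Now apply Theorem \ref{thm:converse}.

(2) We claim that, for large widths and almost all weights, the vectors $W_pu$ with $|p|\le r$ are linearly independent. It suffices to give one example. Take an orthonormal basis indexed by the pairs $(p,u)$ with $|p|\le r$, each placed at the end of $p$. Let $u$ be the basis vector given by the walk of length zero. Let $C_e$ and $C_{\bar e}$ append $e$ and $\bar e$ to a walk, and send walks of length $r$ to zero. Set $W_e=C_e+C_{\bar e}^\top$, and pad with zeros to reach the required widths. Then $W_pu$ is the basis vector $(p,u)$ plus basis vectors with shorter walks. This proves the claim.

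The total Krylov dimension at depth $r$ is therefore the number of pairs $(p,u)$. This number is $\Theta(1)$, $\Theta(r)$, or $2^{\Theta(r)}$ for $L=1$, $L=2$, or $L\ge3$, respectively. The result follows from Lemma \ref{lem:generic} and Theorems \ref{thm:compress} and \ref{thm:converse}. \qed

\subsection{Proof of Theorem \ref{thm:any}}
The networks $\bfW_r$ of Section \ref{sub:lower} can be chosen nondegenerate for both $\pstep$ and $\ptanh$. They are then regular for both, by Proposition \ref{prop:regular}. For the profile $(1-t)\psi+t\pstep$, a suitable determinant \eqref{eq:matrix} is analytic in $t\in\R$ and nonzero at $t=1$. So all $\bfW_r$ are regular when $t$ lies outside a countable set. Fix any profile for which they are regular, and let $r=\lfloor(K-1)/2\rfloor$.

Let $E_i\subseteq\R^{d_i}$ be the span of the vectors $W_pa$ with $|p|\le r$ and $p$ ending at $i$. Add to each bias $b_i$ of $\bfW_r$ a small vector of $E_i$. This gives a family of balanced networks, parametrized by a ball $\Omega\subseteq\R^{N_r}$. The moments $\ip{b_i}{W_pa}$ with $|p|\le r$ separate the points of $\Omega$.

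By the inverse function theorem applied to \eqref{eq:matrix}, finitely many values of $\Phi(\cdot\,;g)$ determine $g$ in a neighborhood of $g(\bfW_r)$. Shrink $\Omega$ so that its members are regular and $g(\Omega)$ lies in this neighborhood. Two members with the same outcomes in all experiments then satisfy \eqref{eq:gagree}. By Proposition \ref{prop:moments}, they are equal. So the outcomes of experiments, which are analytic functions on $\Omega$, separate its points.

Choose finitely many experiments, and a point of $\Omega$, so that the Jacobian of their outcomes has the largest possible rank. Suppose that this rank is less than $N_r$. The constant rank theorem gives a nonconstant curve, near the chosen point, along which these outcomes are constant. By maximality of the rank, all other outcomes are constant along it too. This is impossible, so the rank is $N_r$.

Hence there are $N_r$ experiments whose joint outcomes cover an open subset of $\R^{N_r}$. For a simulator with $M$ parameters, the joint values of these experiments form a countable union of Lipschitz images of subsets of $\R^M$. This set has Hausdorff dimension at most $M$. Therefore $M\ge N_r$.

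Finally, padding a network with zeros does not change its core. So the networks on $\quiver$ with at most $N$ neurons are all reproduced by a single simulator with $O(N^2)$ parameters, namely the network with all hidden widths equal to $N$. It follows that $\kappa(K)=\Omega(\sqrt{N_r})$. Together with the upper bounds of Theorem \ref{thm:main}, this proves the last assertion. \qed

\end{document}
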